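\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[a4paper, left=2.3cm, right=2.3cm, top=2.5cm, bottom=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rRe}{Re}
\DeclareMathOperator{\rIm}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\begin{document}
\title{\vspace{-2cm}A short proof of the operator norm bound for Hermitian random matrices with correlated entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Reker's theorem that a centered Hermitian $N\times N$ random matrix, normalized by $N^{-1/2}$, has operator norm stochastically dominated by one if the cumulants of its entries have polynomial tree decay with exponent $s>2$. One induction bounds all terms of the moment expansion. The same argument works for every $s\geq1$, and for $0<s<1$ it gives stochastic domination by $N^{(1-s)/2}$. This power of $N$ is optimal.
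\end{abstract}

\textbf{AMS Subject Classification (2020):} 60B20.

\section{Introduction}
Consider $H=N^{-1/2}W$, where $W$ is a centered Hermitian $N\times N$ random matrix whose entries have bounded moments. When the entries on and above the diagonal are independent, the moment method of Wigner~\cite{Wigner} shows that $\|H\|\leq N^\epsilon$ with very high probability. For identically distributed entries, its refinements identify the limit of $\|H\|$ (see~\cite{BaiYin},~\cite{FK}). For correlated entries, the spectrum has been analyzed in detail by resolvent methods (see, e.g.,~\cite{AEKS},~\cite{EHR},~\cite{EKS}). A basic model in this theory is the polynomially decaying metric correlation structure of Erd\H{o}s, Kr\"uger and Schr\"oder~\cite{EKS}. In this model, the covariance of two entries at distance $d$ is $O(d^{-s})$, and higher cumulants are bounded by products of covariances along a tree. The results of~\cite{EKS} for this model require $s>12$.

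\medskip
Reker~\cite{Reker} proved by the moment method that $s>2$ suffices for $\|H\|\leq N^\epsilon$ to hold with very high probability. Her proof reduces the non-crossing parts of each partition to matrices, estimates the norms of these matrices, and then sums the remaining indices recursively. Cumulants of order two, of order three and of higher order each need their own estimates.

\medskip
In this paper, we replace these steps by a single induction (Lemma~\ref{forest-lemma}). We drop the condition that the walk in the trace expansion is closed, and sum its indices from last to first. An index costs a factor $N$ only if it is the starting point of the walk or ends the first step belonging to a cumulant. Every other index costs a sum of the decay profile along \emph{one row} of the matrix. These one-dimensional sums are bounded for $s>1$ and logarithmic for $s=1$. The proof therefore extends Reker's theorem, without additional work, to the optimal range $s\geq1$.

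\medskip
The closest earlier argument is the step-by-step count of Schenker and Schulz-Baldes~\cite[proof of Thm.~1]{SSB}, which extends Wigner's count to entries that split into independent classes, each meeting every row a bounded number of times. Lemma~\ref{forest-lemma} is a weighted version of that count. To adapt it to tree decay, we move edges of a tree using the triangle inequality. Such rearrangements of polynomial weights are familiar from statistical mechanics (see, e.g.,~\cite[Sect.~5]{DRS}). The possibility of norm bounds under slower decay is mentioned in~\cite{Reker}, without a rate. The threshold $s=1$ and the scale $N^{(1-s)/2}$ were found by Saberi and Moessner~\cite{SM} for a particular stationary model, from the limiting density and scaling arguments.

\medskip
We state the assumptions and the result in Sections~\ref{sect-notation} and~\ref{sect-result}, and reduce the result to a moment bound in Section~\ref{sect-setup}. This bound is proved in Section~\ref{sect-proof}, for real and complex matrices together. Section~\ref{sect-optimal} shows that the exponent cannot be improved.

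\subsection{Notation and Assumptions}\label{sect-notation}
We write $[n]=\{1,\dots,n\}$ and label the matrix entries by pairs $\alpha\in[N]^2$. Their distance is
\[
d\big((p,q),(a,b)\big):=\min\{|p-a|+|q-b|,\ |p-b|+|q-a|\}.
\]
This is the $\ell^1$-distance modulo the isometric involution $(a,b)\mapsto(b,a)$, so it is symmetric and satisfies the triangle inequality. For a fixed exponent $s>0$, set
\[
\phi(\alpha,\beta):=\frac{1}{1+d(\alpha,\beta)^s},\qquad L:=\sum_{r=0}^{N-1}\frac{1}{1+r^s}\in[1,N].
\]
The joint cumulant of real random variables $X_1,\dots,X_m$ is denoted by $\kappa(X_1,\dots,X_m)$. The only result we quote is the moment-cumulant formula (see, e.g.,~\cite{MS}): for variables with finite moments,
\begin{equation}\label{moment-cumulant}
\E[X_1\cdots X_k]=\sum_{\pi}\prod_{B\in\pi}\kappa(X_j\,|\,j\in B),
\end{equation}
where $\pi$ runs over the partitions of $[k]$. In particular, $\kappa(X)=\E X$. The constants in the following assumptions are independent of $N$.

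\begin{assumption}[A1]
Every entry of $W$ has mean zero.
\end{assumption}
\begin{assumption}[A2]
There are constants $\mu_q$ with $\max_\alpha\E|W_\alpha|^q\leq\mu_q$ for $q\in\N$.
\end{assumption}
\begin{assumption}[A3]
For every $m\geq2$ there is a constant $K_m$ such that, for all $\alpha_1,\dots,\alpha_m\in[N]^2$ and all choices of $X_j\in\{\rRe W_{\alpha_j},\rIm W_{\alpha_j}\}$,
\[
|\kappa(X_1,\dots,X_m)|\leq K_m\sum_{T}\prod_{\{i,j\}\in T}\phi(\alpha_i,\alpha_j).
\]
The sum runs over the trees $T$ with vertex set $[m]$, and the product over the edges of $T$.
\end{assumption}

The hypotheses of~\cite{Reker} are (A1), (A2) and, for some $s>2$,
\begin{equation}\label{original}
|\kappa(X_1,X_2)|\leq C_{\kappa,2}\,\phi(\alpha_1,\alpha_2),\qquad
|\kappa(X_1,\dots,X_m)|\leq C_{\kappa,m}\prod_{\{i,j\}\in T_{\min}}|\kappa(X_i,X_j)|
\end{equation}
for $m\geq3$, where $T_{\min}$ is a tree on $[m]$ of minimal total length for the edge lengths $d(\alpha_i,\alpha_j)$. Inserting the first bound into the second shows that~\eqref{original} implies (A3).

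\medskip
Constants such as $C(k)$ may differ between occurrences. They depend only on the indicated arguments, on $s$ and on the $K_m$. We use (A2) only to ensure that moments and cumulants exist.

\subsection{Statement of the Main Result}\label{sect-result}
\begin{theorem}\label{main}
Let $W$ be real symmetric or complex Hermitian and satisfy (A1)--(A3) for some $s>0$. Set $\theta:=\max\{0,(1-s)/2\}$. Then for any $\epsilon,D>0$ there is a constant $C(\epsilon,D)$ such that
\[
\P\big(\|H\|>N^{\theta+\epsilon}\big)\leq C(\epsilon,D)N^{-D}\qquad\text{for every }N\in\N.
\]
In particular, if $s\geq1$, then $\P(\|H\|>N^{\epsilon})\leq C(\epsilon,D)N^{-D}$.
\end{theorem}

\begin{remark}
The case $s>2$ contains the main theorem of~\cite{Reker}. The proof given there also shows that all partitions other than the non-crossing pairings are of lower order. This information is not needed for the norm bound, and we do not derive it. As in~\cite{Reker}, our bound contains a factor $N^\epsilon$. Under the assumptions of~\cite[Cor.~2.3]{EKS}, it can be replaced by a constant.
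\end{remark}

\subsection{Reduction to a Moment Bound}\label{sect-setup}
We will prove that
\begin{equation}\label{moment-bound}
\E\tr(H^k)\leq C(k)\,NL^{k/2}\qquad\text{for all even }k\geq2.
\end{equation}
This implies Theorem~\ref{main}. Indeed, $r^{-s}\leq N^{2\theta}/r$ for $1\leq r\leq N$, so
\[
L\leq N^{2\theta}(2+\log N)\leq C(\epsilon)N^{2\theta+\epsilon}.
\]
Since $\|H\|^k\leq\tr(H^k)$ for even $k$, Markov's inequality gives
\[
\P\big(\|H\|>N^{\theta+\epsilon}\big)\leq N^{-k(\theta+\epsilon)}\,\E\tr(H^k)\leq C(k,\epsilon)N^{1-k\epsilon/2},
\]
and it suffices to take an even $k\geq2(D+1)/\epsilon$.

\section{Proof of~(\ref{moment-bound})}\label{sect-proof}
A sequence $a_0,\dots,a_k\in[N]$ is viewed as a walk with steps $\alpha_j:=(a_{j-1},a_j)$, $j\in[k]$. For a forest $F$ with vertex set $[k]$, define
\[
w_F:=\prod_{\{i,j\}\in F}\phi(\alpha_i,\alpha_j),\qquad Z(F):=\sum_{a_0,\dots,a_k=1}^N w_F.
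\]
Thus the vertices of $F$ label the steps of the walk, and the walk need not be closed.

\subsection{Expansion into Forests}
Splitting each entry into its real and imaginary part, we bound $|\E[W_{\alpha_1}\cdots W_{\alpha_k}]|$ by a sum of $2^k$ terms $|\E[X_1\cdots X_k]|$ with $X_j$ as in (A3). Expand each of them by~\eqref{moment-cumulant}. Partitions containing a singleton contribute zero by (A1). In the other partitions, apply (A3) to every block. A partition without singletons, together with a tree on each block, is the same as a forest without isolated vertices. Denoting the set of such forests on $[k]$ by $\mathcal F_k$, we obtain
\[
|\E[W_{\alpha_1}\cdots W_{\alpha_k}]|\leq C(k)\sum_{F\in\mathcal F_k}w_F.
\]
The trace of $W^k$ is the sum of $W_{\alpha_1}\cdots W_{\alpha_k}$ over the walks with $a_k=a_0$. As $w_F\geq0$, we may drop this constraint in the upper bound. Hence
\begin{equation}\label{forest-expansion}
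\E\tr(H^k)\leq C(k)N^{-k/2}\sum_{F\in\mathcal F_k}Z(F).
\end{equation}

\subsection{Summation from the End of the Walk}
We need only one summation estimate. If $\alpha=(p,q)$, then $d(\alpha,(a,b))\geq\min\{|p-b|,|q-b|\}$. Therefore, uniformly in $\alpha$ and $a$,
\begin{equation}\label{row-sum}
\sum_{b=1}^N\phi\big(\alpha,(a,b)\big)\leq\sum_{b=1}^N\Big(\frac1{1+|p-b|^s}+\frac1{1+|q-b|^s}\Big)\leq4L.
\end{equation}

\begin{example}
Let $k=6$ and let $F$ have the edges $\{1,2\}$, $\{3,5\}$, $\{4,6\}$. This pairing contains both a pair of adjacent steps and a crossing. Writing $ab$ for $(a,b)$, we have
\[
Z(F)=\sum_{a_0,\dots,a_6}\phi(a_0a_1,a_1a_2)\,\phi(a_2a_3,a_4a_5)\,\phi(a_3a_4,a_5a_6).
\]
Sum in the order $a_6,a_5,\dots,a_0$. By~\eqref{row-sum}, each of $a_6$, $a_5$, $a_2$ removes one factor at cost $4L$. Each of the other four indices no longer appears when its turn comes, and costs $N$. Thus $Z(F)\leq(4L)^3N^4$.
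\end{example}

In a general forest, the last step may occur in several factors. We remove it from all but one of them by replacing it with its nearest neighbor.

\begin{lemma}\label{forest-lemma}
Let $k\geq0$ and let $F$ be a forest on $[k]$ with $c$ components, isolated vertices included. Then
\[
Z(F)\leq C(k)\,N^{c+1}L^{k-c}.
\]
\end{lemma}

\begin{proof}
We use induction on $k$. For $k=0$, we have $c=0$ and $Z(F)=N$. Let $k\geq1$.

\medskip
If the vertex $k$ is isolated, deleting it leaves a forest $F'$ on $[k-1]$ with $c-1$ components. Since $w_F=w_{F'}$ does not involve $a_k$, we have $Z(F)=NZ(F')$, and the claim follows.

\medskip
Otherwise, write $i\sim k$ for the neighbors of $k$ in $F$. For $i\sim k$, let $F_i$ arise from $F$ by contracting the edge $\{i,k\}$: remove this edge, replace every other edge $\{j,k\}$ by $\{j,i\}$, and delete the vertex $k$. Then $F_i$ is a forest on $[k-1]$ with $c$ components. Fix a walk, and let $i\sim k$ minimize $d(\alpha_i,\alpha_k)$. For every other $j\sim k$,
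\[
d(\alpha_j,\alpha_i)\leq d(\alpha_j,\alpha_k)+d(\alpha_k,\alpha_i)\leq2d(\alpha_j,\alpha_k),
\]
and hence $\phi(\alpha_j,\alpha_k)\leq2^s\phi(\alpha_j,\alpha_i)$. Thus $w_F\leq2^{sk}\phi(\alpha_i,\alpha_k)w_{F_i}$ for this $i$. The minimizer depends on the walk, but every walk satisfies
\[
w_F\leq2^{sk}\sum_{i\sim k}\phi(\alpha_i,\alpha_k)\,w_{F_i}.
\]
On the right-hand side, $\alpha_i$ and $w_{F_i}$ depend only on $a_0,\dots,a_{k-1}$, while $\alpha_k=(a_{k-1},a_k)$. We sum over $a_k$ using~\eqref{row-sum}, and then over the other indices. By the induction hypothesis,
\[
Z(F)\leq2^{sk}\cdot4L\sum_{i\sim k}Z(F_i)\leq C(k)\,L\cdot N^{c+1}L^{k-1-c}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of~\eqref{moment-bound}]
A forest $F\in\mathcal F_k$ has $c\leq k/2$ components, because each has at least two vertices. As $L\leq N$, Lemma~\ref{forest-lemma} gives
\[
Z(F)\leq C(k)NL^k(N/L)^c\leq C(k)N^{k/2+1}L^{k/2}.
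\]
The size of $\mathcal F_k$ depends only on $k$, so inserting this into~\eqref{forest-expansion} proves~\eqref{moment-bound}, and with it Theorem~\ref{main}.
\end{proof}

\section{Optimality of the Exponent}\label{sect-optimal}
Let $0<s<1$. We use a Gaussian matrix with a random rank-one perturbation, as in~\cite[Rem.~3]{BMP}. Let $g$ and $G_{ab}=G_{ba}$, $1\leq a\leq b\leq N$, be independent real standard Gaussian variables, and set
\[
W_{ab}:=G_{ab}+N^{-s/2}g.
\]
Assumptions (A1) and (A2) hold, and all cumulants of order at least three vanish. Since $1+d(\alpha,\beta)^s\leq1+(2N)^s\leq3N^s$, we also have
\[
0\leq\kappa(W_\alpha,W_\beta)=\mathbf 1_{\{d(\alpha,\beta)=0\}}+N^{-s}\leq4\phi(\alpha,\beta).
\]
Thus~\eqref{original}, and hence (A3), holds with exponent $s$. For the unit vector $\mathbf u=N^{-1/2}(1,\dots,1)$, the variable $\langle\mathbf u,H\mathbf u\rangle$ is a centered Gaussian of variance at least $N^{1-s}$. Consequently,
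\[
\P\big(\|H\|\geq N^{(1-s)/2}\big)\geq\P(|g|\geq1)>0\qquad\text{for every }N.
\]
The exponent $\theta=(1-s)/2$ in Theorem~\ref{main} therefore cannot be lowered. In particular, (A1)--(A3) imply that $\|H\|$ is stochastically dominated by one exactly when $s\geq1$.

\end{document}
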